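\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cm}{cm}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\up}{\underline{p}}
\newcommand{\uq}{\underline{q}}
\newcommand{\uK}{\underline{K}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Sharp Switching Margin for Replacing Global by Local Mode Information in Markovian Jump Large-scale Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the stability margin that is lost, in the worst case over all plants, when the global mode of a Markovian jump large-scale system is not broadcast. The mode process is assumed to satisfy two connectivity conditions, which hold for instance when all transition rates are positive. Each subsystem is assigned a number $\kappa\ge1$ that depends on the mode process only. Suppose that a global mode dependent linear controller still satisfies the bounded real inequality when the rates of the local mode switches are multiplied by $\theta$. If $\theta>\kappa$, a universal conversion turns it into a dynamic controller that uses only local measurements and the local mode history, and the $H_\infty$ bound grows by at most a plant-independent factor. If $\theta<\kappa$, there is a plant for which the inequality holds but which no local controller, even a nonlinear or randomized one, stabilizes in mean square. Moreover, $\kappa=1$ exactly when the mode process is lumpable. Explicit bounds on $\kappa$ are given, and $\kappa$ is found in closed form for two families.
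\end{abstract}

\section{Introduction}
Power grids and communication networks consist of many interacting parts whose parameters change abruptly. In a common model, the matrices of each subsystem depend on its own local mode, and the local modes together form a Markov process, the global mode. A single local mode is usually not Markovian. The other modes therefore help to predict the next switch of a subsystem, although they do not enter its dynamics.

Decentralized robust controllers that receive the global mode were designed in \cite{UP05,LUO07}. To avoid the broadcast, Xiong, Ugrinovskii and Petersen \cite{XUP09,XUP10} introduced local mode dependent controllers, obtained by averaging global mode dependent ones. Zhuansun and Xiong \cite{ZX13} carried this method over to $H_\infty$ control. Ma et al.\ \cite{MXUP13} allowed neighboring modes and observed numerically that more mode information improves the cost bound. These designs rest on sufficient conditions with rank constraints. Related work treats clustered or hidden modes \cite{dVGG02,OCHP15} and adaptive stabilization when the plant matrices are unobserved \cite{Guo26}. Recently, Persiani et al.\ \cite{PPOT26} handled the failure of lumpability in discrete time by enlarging the transition probabilities in a Riccati recursion, which again gives a sufficient condition.

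These results leave open the question behind the local mode approach. How good must a global mode design be for the broadcast to be dispensable, whatever the plant? This paper answers the question for mode processes that satisfy Assumption~\ref{as}. The quality of a design is measured by the factor $\theta$ by which the local switching rates can be multiplied in its Lyapunov inequality. The answer is a number $\kappa$, the growth rate of the smallest second moment with which the global mode can be simulated causally from the local one.
\begin{enumerate}
\item If $\theta>\kappa$, every global mode dependent linear state or output feedback with this margin can be converted into a local one. The $H_\infty$ bound grows by a factor that does not depend on the plant or its order (Theorem~\ref{th1}). For state feedback, the resulting design condition is an LMI without rank constraints.
\item If $\theta<\kappa$, some finite-dimensional plant has a global design with this margin and cannot be stabilized by any local controller (Theorem~\ref{th2}).
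\item Global stabilizability implies local stabilizability for all plants if and only if the mode process is lumpable (Theorem~\ref{th3} and Corollary~\ref{co}).
\end{enumerate}
Unlike the static gains of \cite{XUP09,ZX13}, the converted controllers are dynamic and use past local modes. Sharpness is claimed for $\theta$, not for the factor in the $H_\infty$ bound.

Several ideas come from elsewhere. Deriving a local controller from a global one is due to \cite{XUP09}; here trajectories are averaged instead of gains. Pricing side information by an information rate goes back to gambling \cite{Kelly56,PKW08}, and was done for scalar plants with i.i.d.\ gains in \cite{RS17}. Second moments and eigenfunction twists are standard in sequential importance sampling \cite{WL14}. The lower bound borrows the duality of mean-variance hedging \cite{Sch96} and Howland's device of treating time as a spatial variable \cite{How74}.

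Section II defines $\kappa$, and Section III states the control problem. Section IV proves the results. Examples are given in Section V and conclusions in Section VI.

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm, $\|x\|_P^2=x^TPx$, and $\one$ is a vector of ones. For a nonnegative vector, $|\beta|$ is the sum of its entries. For a positive vector, $g^{-1}$ is the entrywise inverse and $\osc g=\max g/\min g$. Inequalities between vectors, and between matrices indexed by modes, are entrywise.

\section{Preliminaries}
Let $\eta_t$ be an irreducible Markov process on $\mathcal M=\{1,\dots,M\}$ with rate matrix $Q=(q_{\mu\nu})$. A \emph{local mode} is a function $\psi(\eta_t)$ with at least two values. Each value $a$ is identified with the class $\psi^{-1}(a)$, and $Q_{ab}$ is the corresponding block of $Q$. Write $a\to b$ if $a\ne b$ and $Q_{ab}\ne0$. Unless stated otherwise, sums over $b$ run over these successors. A change of local mode is a \emph{switch}, the period between switches is a \emph{sojourn}, and the time spent so far in a sojourn is the \emph{age}. The process is \emph{lumpable} \cite{KS60} if every vector $Q_{ab}\one$ has equal entries.

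\begin{assumption}\label{as}
Each $Q_{aa}$ is irreducible (or of size one). If $a\to b$, then $Q_{ab}$ has no zero row.
\end{assumption}

Thus the rest of the system can move between its configurations while the local mode stays fixed, and it may alter the rate of a switch but cannot forbid it. Put $\bar q=\max_\mu|q_{\mu\mu}|$, and let $\uq>0$ be the least entry of the vectors $Q_{ab}\one$, $a\to b$.

A \emph{history} is a list $\omega=(a_0,s_0,a_1,\dots,s_{n-1},a_n)$ with $a_j\to a_{j+1}$ and sojourn lengths $s_j\ge0$. Its duration is $|\omega|=\sum s_j$. These lists form the set $\Hi_n$, and those with all $s_j\le T$ form $\Hi_n^T$. The history $\omega sb$ extends $\omega$ by a sojourn of length $s$ and a switch to $b$. Integration in $d\omega$ means summing over the modes and integrating over the $s_j$. Let
\[
\Phi(\omega)=e^{Q_{a_0a_0}s_0}Q_{a_0a_1}\cdots e^{Q_{a_{n-1}a_{n-1}}s_{n-1}}Q_{a_{n-1}a_n}.
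\]
Then $p_\mu(\omega)=(\Phi(\omega)\one)_\mu$ is the density of the first $n$ switches given $\eta_0=\mu\in a_0$. Write $\bar p$ and $\up$ for its maximum and minimum over $\mu$. Under concatenation of histories, $\bar p$ is submultiplicative and $\up$ is supermultiplicative. Also,
\begin{equation}\label{plow}
e^{Q_{aa}s}\ge e^{-\bar qs}I,\qquad \up(\omega)\ge\uq^{\,n}e^{-\bar q|\omega|}.
\end{equation}

Fix positive Perron vectors with $Q_{aa}h_a=-\lambda_ah_a$, and denote their entries by $h_\mu$. The matrix
\[
R_a^*=\diag(h_a)^{-1}(Q_{aa}+\lambda_aI)\diag(h_a)
\]
is an irreducible rate matrix. Its stationary law is denoted by $\pi_a=(\pi_\mu)_{\mu\in a}$. For $a\to b$ and $\mu\in a$, put $\alpha^{ab}_\mu=(Q_{ab}h_b)_\mu/h_\mu>0$. If $\omega$ ends in $a$, then
\begin{equation}\label{phih}
\Phi(\omega sb)h_b=e^{-\lambda_as}\,\Phi(\omega)\diag(h_a)\,e^{R_a^*s}\alpha^{ab}.
\end{equation}

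\begin{definition}
A \emph{rule} of length $k$ assigns to each $\omega\in\Hi_n$, $n<k$, ending in $a$, and to each age $s$, a rate matrix $R(\omega,s)$ on the class $a$ and row-stochastic matrices $S(\omega,s,b)$ from $a$ to its successors $b$. These are bounded Borel functions. For $\mu\ne\nu$, their $(\mu,\nu)$ entries vanish when $q_{\mu\nu}=0$. Beyond some fixed age, $R(\omega,s)=R_a^*$. The \emph{Perron rule} always uses $R_a^*$ and $S_{\mu\nu}=q_{\mu\nu}h_\nu/(Q_{ab}h_b)_\mu$.
\end{definition}

A rule and a nonzero initial vector $\beta\ge0$ determine vectors $\beta(\omega,s)\ge0$ on the current class. During a sojourn and at a switch, respectively,
\begin{equation}\label{beta}
\dot\beta_\nu=\sum_{\mu\ne\nu}\frac{R_{\mu\nu}^2}{q_{\mu\nu}}\beta_\mu+(2R_{\nu\nu}-q_{\nu\nu})\beta_\nu,
\qquad
\beta_\nu^+=\sum_\mu\frac{S_{\mu\nu}^2}{q_{\mu\nu}}\beta_\mu,
\end{equation}
with $0/0=0$. These equations are linear and preserve order. Write $\beta(\omega)=\beta(\omega,0)$.

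\begin{definition}
With initial vector $\beta=\one$, let
\[
K_k=\inf_{\text{rules}}\ \sup_{\omega\in\Hi_k}\ \bar p(\omega)\,|\beta(\omega)|,
\qquad
\kappa=\inf_{k\ge1}K_k^{1/k}.
\]
\end{definition}

\begin{remark}
A rule simulates a global mode path that agrees with the local history, without looking ahead. Start the simulation at $\mu$, and start $\beta$ at the $\mu$-th unit vector. Then $\log(p_\mu(\omega)|\beta(\omega)|)$ is the R\'enyi divergence of order two of the simulated law from the true conditional law given $\omega$. This interpretation is not used in the proofs.
\end{remark}

For $\omega$ ending in $a$, define
\[
\hat\beta_\mu=e^{-\lambda_as}\beta_\mu/h_\mu,\qquad W=|\hat\beta|,\qquad Z(\omega,s)=W(\omega,s)\min_\mu(\Phi(\omega)h_a)_\mu .
\]

\begin{lemma}\label{le1}
(i) For positive vectors $g$, differentiable in $s$ in the first inequality,
\begin{align}
\frac{d}{ds}\,\beta^Tg&\ge\sum_\mu\beta_\mu\big[\dot g_\mu-g_\mu^2(Q_{aa}g^{-1})_\mu\big],\label{f1}\\
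(\beta^+)^Tg&\ge\sum_\mu\beta_\mu/(Q_{ab}g^{-1})_\mu.\label{f2}
\end{align}
Equality holds for $R_{\mu\nu}=q_{\mu\nu}g_\mu/g_\nu$ ($\mu\ne\nu$) and for $S_{\mu\nu}=q_{\mu\nu}g_\nu^{-1}/(Q_{ab}g^{-1})_\mu$, respectively.

(ii) $W$ is nondecreasing during a sojourn. While $R=R_a^*$, we have $\frac{d}{ds}\hat\beta^T=\hat\beta^TR_a^*$. At a switch,
\begin{equation}\label{wjump}
W(\omega sb,0)\ge e^{\lambda_as}\sum_\mu\hat\beta_\mu(\omega,s)/\alpha_\mu^{ab},
\end{equation}
with equality for the Perron rule. Hence a switch multiplies $Z$ by at least $1/\osc\alpha^{ab}$.

(iii) $K_k$ is finite, and $\kappa=\lim_kK_k^{1/k}$.
\end{lemma}
\begin{proof}
The coefficient of $\beta_\mu$ on the left of \eqref{f1} is
\[
\dot g_\mu-q_{\mu\mu}g_\mu+\sum_{\nu\ne\mu}\big(R_{\mu\nu}^2g_\nu/q_{\mu\nu}-2R_{\mu\nu}g_\mu\big).
\]
Minimizing each term gives \eqref{f1}, and the Cauchy--Schwarz inequality gives \eqref{f2}. For (ii), take $g=e^{-\lambda_as}h_a^{-1}$ in \eqref{f1} and $g=h_b^{-1}$ in \eqref{f2}, substitute $R_a^*$ in \eqref{beta}, and use \eqref{phih}. By \eqref{phih} and \eqref{wjump}, the Perron rule gives
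\begin{equation}\label{perron}
\bar p(\omega)|\beta(\omega)|\le\text{const}\cdot\prod_j\osc\alpha^{a_ja_{j+1}},
\end{equation}
so $K_k$ is finite. Since $\beta(\omega)\le|\beta(\omega)|\one$, applying one rule after another shows that $K_{k+k'}\le K_kK_{k'}$. Fekete's lemma gives the limit.
\end{proof}

\section{Problem Statement}
Consider the model of \cite{ZX13}, with a measured output added. For $i=1,\dots,N$,
\[
\mathcal S_i:\ \left\{
\begin{aligned}
\dot x_i&=A_ix_i+B_iu_i+E_ir_i+F_i\xi_i+G_iw_i,\\
z_i&=C_ix_i+D_iu_i,\qquad \zeta_i=H_ix_i,\\
y_i&=C_i^yx_i+D_i^y[r_i;\xi_i;w_i].
\end{aligned}\right.
\]
All matrices are functions of the local mode $\psi_i(\eta_t)$. State feedback is the case $y_i=x_i$. The inputs are locally square integrable in the mean, and are progressively measurable for a filtration in which $\eta_t$ is Markov. The disturbance $w$ has finite mean energy. The local uncertainties $\xi_i$ and the interconnections $r_i$ are admissible if, for fixed positive definite $\bar S_i,\tilde S_i$ and some times $T_l\to\infty$,
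\begin{equation}\label{iqc}
\begin{aligned}
\E\int_0^{T_l}\big(\|\zeta_i\|^2-\|\xi_i\|^2\big)dt&\ge-x_{i0}^T\bar S_ix_{i0},\\
\E\int_0^{T_l}\Big(\sum_{j\ne i}\|\zeta_j\|^2-\|r_i\|^2\Big)dt&\ge-x_{i0}^T\tilde S_ix_{i0}.
\end{aligned}
\end{equation}
Controllers \emph{achieve level $\gamma$} if $\E\|x(t)\|^2\to0$ for all initial conditions and admissible inputs, and if for $x_0=0$ the supremum of $\E\int_0^\infty\|z\|^2dt\big/\E\int_0^\infty\|w\|^2dt$ is less than $\gamma^2$.

A \emph{local controller} for $\mathcal S_i$ is any causal law that computes $u_i$ from the histories of $y_i$ and $\psi_i(\eta_t)$ and from an independent random seed, and for which the closed loop has a unique causal solution. A \emph{global controller} is a linear system, possibly of order zero,
\[
\dot x_i^c=A_i^c(\eta_t)x_i^c+B_i^c(\eta_t)y_i,\qquad u_i=C_i^c(\eta_t)x_i^c+D_i^c(\eta_t)y_i .
\]
As in \cite{UP05,ZX13}, choose scalings $\tau_i,\tau_i'>0$ and put
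\[
\bar w_i=\big[\sqrt{\tau_i'}\,r_i;\ \sqrt{\tau_i}\,\xi_i;\ \gamma w_i\big],\qquad
\bar z_i=\Big[z_i;\ \big(\tau_i+\textstyle\sum_{j\ne i}\tau_j'\big)^{1/2}\zeta_i\Big].
\]
The index $i$ is dropped when one subsystem is considered. In global mode $\mu$, its closed loop with state $\chi=[x;x^c]$ has the form $\dot\chi=\mathcal A_\mu\chi+\mathcal B_\mu\bar w$, $\bar z=\mathcal C_\mu\chi+\mathcal D_\mu\bar w$.

\begin{definition}
A global controller has \emph{margin $(\theta,c)$} if there are positive definite $P_\mu$ such that, for every class $a$, every $\mu\in a$ and every $(\chi,\bar w)\ne0$,
\begin{multline}\label{brl}
2\chi^TP_\mu(\mathcal A_\mu\chi+\mathcal B_\mu\bar w)+\sum_{\nu\in a}q_{\mu\nu}\|\chi\|_{P_\nu}^2+\theta\sum_{\nu\notin a}q_{\mu\nu}\|\chi\|_{P_\nu}^2\\
+\|\mathcal C_\mu\chi+\mathcal D_\mu\bar w\|^2<c^{-2}\|\bar w\|^2 .
\end{multline}
\end{definition}

Margin $(1,1)$ is the bounded real inequality used in global mode design. The factor $\theta$ asks the design to tolerate a multiplication of $\chi$ by $\sqrt\theta$ at every local switch. For static state feedback and fixed $(\theta,c)$, Schur complements make \eqref{brl} an LMI in $P_\mu^{-1}$, $D^c(\mu)P_\mu^{-1}$ and the inverse scalings. The problem is to find the values of $\theta$ for which \eqref{brl} guarantees that local controllers exist.

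\section{The Main Results}
\subsection{From global to local controllers}
Fix a rule of length $k$ and restart it after every $k$ switches. In local mode $a$, the converted controller keeps a weight $\ell_\mu$ and states $\tilde x_\mu,x_\mu^c$ for each $\mu\in a$:
\begin{equation}\label{conv}
\begin{aligned}
y_\nu&=\ell_\nu y+C^y\tilde x_\nu,\qquad u_\nu=C^c(\nu)x_\nu^c+D^c(\nu)y_\nu,\qquad u=\textstyle\sum_\nu u_\nu,\\
\dot\ell_\nu&=\textstyle\sum_\mu R_{\mu\nu}\ell_\mu,\\
\dot{\tilde x}_\nu&=A\tilde x_\nu+B(u_\nu-\ell_\nu u)+\textstyle\sum_\mu R_{\mu\nu}\tilde x_\mu,\\
\dot x_\nu^c&=A^c(\nu)x_\nu^c+B^c(\nu)y_\nu+\textstyle\sum_\mu R_{\mu\nu}x_\mu^c.
\end{aligned}
\end{equation}
At a switch, $\ell_\nu^+=\sum_\mu S_{\mu\nu}\ell_\mu$, and likewise for $\tilde x$ and $x^c$. Initially $\ell$ is uniform and the other states are zero. This local controller is finite-dimensional and linear in $y$. The vector $\ell$ remains a probability vector, and $\sum_\mu\tilde x_\mu=0$ at all times.

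\begin{theorem}\label{th1}
Let each $\psi_i$ satisfy Assumption~\ref{as}, and let $\theta_i>\kappa_i$. There are rules and constants $c_i\ge1$, depending only on $(Q,\psi_i,\theta_i)$, with the following property. For all subsystem matrices, scalings and $\gamma$, and all global controllers with margins $(\theta_i,c_i)$, the local controllers \eqref{conv} achieve level $\gamma$.

The same conclusion holds for the Perron rule with the explicit values $\theta_i=\max_{a\to b}\osc\alpha^{ab}$ and $c_i=\max_a\osc h_a$, computed for $\psi_i$.
\end{theorem}

\begin{proof}
For one subsystem, put $\chi_\mu=[\ell_\mu x+\tilde x_\mu;\,x_\mu^c]$ and $\bar z_\mu=\mathcal C_\mu\chi_\mu+\mathcal D_\mu\ell_\mu\bar w$. The plant matrices are the same for all $\mu\in a$, so \eqref{conv} gives
\[
\dot\chi_\nu=\mathcal A_\nu\chi_\nu+\mathcal B_\nu\ell_\nu\bar w+\sum_\mu R_{\mu\nu}\chi_\mu,\qquad
\chi_\nu^+=\sum_\mu S_{\mu\nu}\chi_\mu,\qquad \bar z=\sum_\mu\bar z_\mu .
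\]
The first components of the $\chi_\mu$ add up to $x$. From now on $\chi$ denotes the family $(\chi_\mu)$, with $\|\chi\|^2=\sum\|\chi_\mu\|^2$ and $\|\chi\|_P^2=\sum\|\chi_\mu\|_{P_\mu}^2$. Steps 1--4 show that, for some $\epsilon>0$ and all $T$,
\begin{equation}\label{target}
\E\int_0^T\big(\|\bar z\|^2+\epsilon\|\chi\|^2\big)dt\le(1-\epsilon)\E\int_0^T\|\bar w\|^2dt+\text{const}\cdot\|x_0\|^2 .
\end{equation}
By causality, we may set $\bar w=0$ after time $T$. Step 5 treats the interconnection.

\emph{Step 1: dissipation.} Since \eqref{brl} is strict, there is $\epsilon\in(0,1)$ for which it still holds after adding $\epsilon$ times the squared state norm on the left and multiplying the right by $1-\epsilon$. Put
\[
d=\sqrt{1-\epsilon}\,\bar w/c,\qquad o_\mu=\|\bar z_\mu\|^2+\epsilon\|\chi_\mu\|^2,\qquad n_\mu=\sum_{\nu\notin a}q_{\mu\nu}\|\chi_\mu\|_{P_\nu}^2 .
\]
Let $\beta>0$ solve \eqref{beta} during a sojourn, and let $V=\sum_\mu\|\chi_\mu\|_{P_\mu}^2/\beta_\mu$. For $\mu\ne\nu$,
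\[
\frac{2R_{\mu\nu}}{\beta_\nu}\chi_\mu^TP_\nu\chi_\nu\le\frac{q_{\mu\nu}}{\beta_\mu}\|\chi_\mu\|_{P_\nu}^2+\frac{R_{\mu\nu}^2\beta_\mu}{q_{\mu\nu}\beta_\nu^2}\|\chi_\nu\|_{P_\nu}^2 .
\]
Insert this in $\dot V$. All terms containing $R$ cancel by \eqref{beta}. Applying the strengthened form of \eqref{brl} to $(\chi_\mu,\ell_\mu\bar w)$ then gives
\begin{equation}\label{diss}
\dot V+\sum_\mu(\theta n_\mu+o_\mu)/\beta_\mu\le\sum_\mu\ell_\mu^2\|d\|^2/\beta_\mu .
\end{equation}
At a switch, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\|\chi_\nu^+\|_{P_\nu}^2\le\beta_\nu^+\sum_\mu q_{\mu\nu}\|\chi_\mu\|_{P_\nu}^2/\beta_\mu .
\end{equation}

\emph{Step 2: free response.} As $\theta>\kappa$, there are $k$, $\varrho<1$ and a rule with $\bar p|\beta|\le\varrho^2\theta^k$ on $\Hi_k$. Use this rule and let $\bar w=0$. For a given initial value, $\chi$ is then a function of the local history. Start $\beta$ at $\one$, and keep it positive by adding $\delta\one$ after each switch. By \eqref{diss} and \eqref{cs},
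\[
\theta\sum_b\int_0^\infty V(\omega sb,0)\,ds\le V(\omega,0).
\]
Iterate $k$ times, use $V\ge\|\chi\|_P^2/|\beta|$, and let $\delta\downarrow0$. This gives
\[
\theta^k\int\|\chi(\omega)\|_P^2/|\beta(\omega)|\,d\omega\le\|\chi(0)\|_P^2,
\]
where the integral is over the histories in $\Hi_k$ with the given initial local mode. Let $t_n$ be the time of the $n$-th switch, with $t_0=0$. For every initial global mode and every $\chi(0)$, it follows that
\begin{equation}\label{contr}
\E\|\chi(t_k)\|_P^2\le\varrho^2\|\chi(0)\|_P^2 .
\end{equation}

\emph{Step 3: forced response.} Let $a$ be the local mode on $[t_n,t_{n+1})$. Since $Q_{aa}h_a=-\lambda_ah_a$, the process $Y_t=e^{\lambda_a(t-t_n)}h_{\eta_t}1_{\{t<t_{n+1}\}}$ is a martingale for $t\ge t_n$. Let $\beta$ solve \eqref{beta} on this sojourn, from a value that is known at $t_n$ and is bounded above and away from zero. Apply the product rule to $YV$ up to a fixed age, use \eqref{diss}, and let that age tend to infinity. This gives
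\begin{equation}\label{soj}
\E\int_{t_n}^{t_{n+1}}\sum_\mu\frac{Y}{\beta_\mu}(\theta n_\mu+o_\mu)\,dt\le\E(YV)(t_n)+\E\int_{t_n}^{t_{n+1}}\sum_\mu\frac{Y\ell_\mu^2}{\beta_\mu}\|d\|^2dt .
\end{equation}
Take $\beta(t_n)=\one$. Then $Y/\beta_\mu$ stays between two positive constants during the sojourn. Indeed, the rates are bounded up to a fixed age, and afterwards $R_a^*$ preserves upper and lower bounds on $\hat\beta$ by multiples of $\pi_a$.

The switching intensity is at most $\bar q$. By \eqref{cs} with $\beta=\one$, the quantity $\E\|\chi(t_{n+1})\|_P^2$ is therefore at most a constant times $\E\int_{t_n}^{t_{n+1}}\sum n_\mu\,dt$. Hence
\begin{equation}\label{one}
\E\Big[\|\chi(t_{n+1})\|_P^2+\int_{t_n}^{t_{n+1}}\sum_\mu o_\mu\,dt\Big]\le c'\E\Big[\|\chi(t_n)\|_P^2+\int_{t_n}^{t_{n+1}}\|d\|^2dt\Big].
\end{equation}
Here and below, $c',c'',c'''$ depend only on $Q$, $\psi$, $\theta$ and the rule.

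Put $\mathsf x_j^2=\E\|\chi(t_{jk})\|_P^2$. Let $\mathsf o_j^2$ and $\mathsf d_j^2$ be the expected integrals of $\sum o_\mu$ and $\|d\|^2$ over $[t_{jk},t_{(j+1)k})$. On this interval, split $\chi$ into its free and forced responses. The strong Markov property, \eqref{contr} and \eqref{one} give
\[
\mathsf x_{j+1}\le\varrho\,\mathsf x_j+c''\mathsf d_j,\qquad \mathsf o_j\le c''(\mathsf x_j+\mathsf d_j).
\]
Thus $\sum\mathsf o_j^2\le c'''(\mathsf x_0^2+\sum\mathsf d_j^2)$. Since $\|\bar z\|^2+\epsilon\|\chi\|^2\le M\sum o_\mu$, the choice $c^2=\max(1,Mc''')$ proves \eqref{target}.

\emph{Step 4: the Perron rule.} Now use the Perron rule with the explicit $\theta$ and $c$. Let $\ell'$ evolve like $\ell$, except that $2^{-n}\delta\one$ is added at the $n$-th switch. On each sojourn, $\beta_\mu=e^{\lambda_as}h_\mu\ell_\mu'$ solves \eqref{beta}. For this choice,
\[
YV=h_{\eta_t}\sum_\mu\|\chi_\mu\|_{P_\mu}^2/(h_\mu\ell_\mu')=:U_t .
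\]
At a switch, $\|\chi_\nu^+\|_{P_\nu}^2/\ell_\nu'^{\,+}\le\sum_\mu S_{\mu\nu}\|\chi_\mu\|_{P_\nu}^2/\ell_\mu'$. Using the true switching rates, we obtain
\[
\E U_{t_{n+1}}\le\E\int_{t_n}^{t_{n+1}}\sum_b\sum_{\mu\in a,\,\nu\in b}\frac{\alpha_{\eta_t}^{ab}}{\alpha_\mu^{ab}}\,\frac{Y}{\beta_\mu}\,q_{\mu\nu}\|\chi_\mu\|_{P_\nu}^2\,dt
\le\E\int_{t_n}^{t_{n+1}}\sum_\mu\frac{Y}{\beta_\mu}\theta n_\mu\,dt .
\]
So the inequalities \eqref{soj} telescope over $n$. Moreover,
\[
c^{-1}\le\frac{h_{\eta_t}}{h_\mu}\le c,\qquad \sum_\mu\frac{\ell_\mu^2}{\ell_\mu'}\le1,\qquad \sum_\mu\frac{o_\mu}{\ell_\mu'}\ge\frac{\|\bar z\|^2+\epsilon\|\chi\|^2}{1+M\delta}.
\]
Letting $\delta\downarrow0$ gives \eqref{target}.

\emph{Step 5: interconnection.} Sum \eqref{target} over $i$ at $T=T_l$, with a common $\epsilon$, and use \eqref{iqc}. As $l\to\infty$,
\[
\E\int_0^\infty\sum_i\big(\|z_i\|^2+\epsilon\|\chi_i\|^2+\epsilon\|\bar w_i\|^2\big)dt\le\gamma^2\E\int_0^\infty\|w\|^2dt+\text{const}\cdot\|x_0\|^2 .
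\]
Since $\|\bar w_i\|\ge\gamma\|w_i\|$, the squared gain is at most $(1-\epsilon)\gamma^2$. The signals $x$, $u$ and $\dot x$ have finite mean energy. Thus $\E\|x(t)\|^2$ and its derivative are integrable, and $\E\|x(t)\|^2\to0$.
\end{proof}

\subsection{No smaller margin suffices}
Four lemmas prepare the converse. The first two replace $K_k$ by a quantity defined on bounded sojourns. The third turns that quantity into a scalar Riccati inequality, and the fourth describes the plants to be used. Assumption~\ref{as} is in force throughout.

Given $\epsilon\in(0,1)$, call an age \emph{balanced} if $(1-\epsilon)W\pi_a\le\hat\beta\le(1+\epsilon)W\pi_a$ at that age.

\begin{lemma}\label{le2}
For each $\epsilon\in(0,1)$ there are $T_0,\delta>0$ with the following properties. For $s\ge T_0$, we have $|(e^{R_a^*s})_{\nu\mu}/\pi_\mu-1|\le\epsilon$. For any rule, if $W(s+T_0)\le(1+\delta)W(s)$ within a sojourn, then the age $s+T_0$ is balanced.
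\end{lemma}
\begin{proof}
Let $\epsilon'=\epsilon\min_\mu\pi_\mu/4$ and $\delta=\epsilon'^2\min_\mu\pi_\mu$. Choose $T_0$ so that the first property holds with $\epsilon'$. Fix $\mu\in a$, and for $t\in[s,s+T_0]$ let
\[
g_\nu(t)^{-1}=e^{\lambda_at}h_\nu\big(1-\epsilon'(e^{R_a^*(s+T_0-t)})_{\nu\mu}\big).
\]
Then $\frac d{dt}g^{-1}=-Q_{aa}g^{-1}$, so $\beta^Tg$ is nondecreasing by \eqref{f1}. Therefore
\[
W(s+T_0)+\frac{\epsilon'}{1-\epsilon'}\hat\beta_\mu(s+T_0)\ge\big(1+\epsilon'(1-\epsilon')\pi_\mu\big)W(s).
\]
With the hypothesis, this gives $\hat\beta_\mu\ge(1-4\epsilon')\pi_\mu W$ at age $s+T_0$, for every $\mu$. The entries sum to $W$, so also $\hat\beta_\mu\le(\pi_\mu+4\epsilon')W$.
\end{proof}

Let $\uK_{k,T}(a)$ be the infimum of
\[
\sup\big\{\up(\omega)|\beta(\omega)|:\ \omega\in\Hi_k^T,\ a_0=a\big\}
\]
over all rules and all initial vectors $\beta\ge0$ with $|\beta|=1$.

\begin{lemma}\label{le3}
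There is $c_1=c_1(Q,\psi)>0$ such that for each $k$, some $T$ satisfies $\uK_{k+M,T}(a)>c_1K_k$ for all $a$.
\end{lemma}
\begin{proof}
A sojourn of length zero multiplies $\up$ by at least $\uq$, and multiplies $|\beta|$ by at least $1/\bar q$ by \eqref{f2}. Adding one at the end or at the start of a history gives
\begin{equation}\label{prop}
\uK_{k+1,T}(a)\ge(\uq/\bar q)\,\uK_{k,T}(b)\qquad\text{if } b=a\text{ or }a\to b .
\end{equation}
Let $\Delta=2\max_a\sup_T\uK_{k,T}(a)$, which lies in $(0,2K_k]$. Every local mode reaches every other in at most $M$ switches. By \eqref{prop}, it therefore suffices to prove $K_k\le\text{const}\cdot\Delta$, with a constant independent of $k$.

Fix the initial mode $a$. Choose $\epsilon\le1/2$ such that $\iota=(1+\epsilon)/(1-\epsilon)$ satisfies $\iota^{2k}\le2$, and take $T_0,\delta$ from Lemma~\ref{le2}. For $T=jT_0$, take a rule and an initial vector with $\up|\beta|\le\Delta$ on the histories in $\Hi_k^T$ that start at $a$. Along these histories, $Z$ starts above a positive constant and ends below a constant times $\Delta$. By Lemma~\ref{le1}, it decreases only at switches, and then by a bounded factor. Hence $W(\omega,T)/W(\omega,0)$ has a bound independent of $j$, for all $\omega\in\Hi_n^T$ with $n<k$. Choose $j$ so that $(1+\delta)^j$ exceeds this bound. Then each such $\omega$ has a first balanced age $t(\omega)$ in $\{T_0,\dots,jT_0\}$.

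Truncate arbitrary histories recursively by $\widetilde{\omega sb}=\tilde\omega\tilde sb$, where $\tilde s=\min(s,t(\tilde\omega))$. Define a new rule as follows. It uses $R(\tilde\omega,s)$ before age $t(\tilde\omega)$, the Perron rates afterwards, and $S(\tilde\omega,\tilde s,b)$ at the switch.

Consider a sojourn in a mode $a'$ with $s>\tilde s$. The Perron rates keep a balanced vector balanced. So between the ages $\tilde s$ and $s$, they multiply each entry of $\beta(\tilde\omega,\tilde s)$ by at most $\iota e^{\lambda_{a'}(s-\tilde s)}$. Lemma~\ref{le2} also gives
\[
e^{Q_{a'a'}s}\le\iota e^{-\lambda_{a'}(s-\tilde s)}e^{Q_{a'a'}\tilde s}.
\]
By linearity and order preservation, the new rule has $\up|\beta|\le2\Delta$ on all histories in $\Hi_k$ that start at $a$.

Finally, let $t=t(a)$ be the balanced age of the first sojourn. At this age, $\beta\ge\text{const}\cdot e^{\lambda_at}\one$. Prolonging the first sojourn of $\omega$ by $t$ gives a history with $\up\ge\text{const}\cdot e^{-\lambda_at}\bar p(\omega)$. Both constants are positive and depend only on $(Q,\psi)$. So the new rule, entered at age $t$ with initial vector $\one$, has $\bar p|\beta|\le\text{const}\cdot\Delta$. Doing this for each $a$ proves the claim.
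\end{proof}

\begin{lemma}\label{le4}
Suppose that $\uK_{k,T}(a)\ge\Delta>0$ for all $a$, and put $T_1=T+2$. There are a continuous function $f>0$ on $\Hi_k^{T_1}$ and continuous vectors $g(\omega,s)$, for $\omega\in\Hi_n^{T_1}$, $n<k$ and $s\in[0,T_1]$, with the following properties. The vector $g$ is piecewise $C^1$ in $s$, positive for $s<T_1$, and zero at $s=T_1$. With $g(\omega,0)=f(\omega)\one$ on $\Hi_k^{T_1}$,
\begin{equation}\label{ric}
-\partial_sg_\mu+g_\mu^2(Q_{aa}g^{-1})_\mu\le\Gamma_\mu(\omega,s):=\sum_b\frac1{(Q_{ab}\,g(\omega sb,0)^{-1})_\mu},
\end{equation}
where $a$ is the last mode of $\omega$. Moreover, for every initial mode $a$,
\begin{equation}\label{dual}
g(a,0)\ge\tfrac12\Delta\one,\qquad\int_{\Hi_k^{T_1},\,a_0=a}f/\up\;d\omega\le3 .
\end{equation}
\end{lemma}
\begin{proof}
Fix the initial mode, and consider only histories that start there.

\emph{Step 1: separation.} Let $\mathcal K$ be the set of continuous functions on $\Hi_k^T$ that dominate $\up|\beta|$ for some rule and some initial vector with $|\beta|=1$. This set is convex. To see this, take two rules with vectors $\beta^1,\beta^2$, and let $\bar\beta=t\beta^1+(1-t)\beta^2$. Average the $\mu$-th rows of their matrices with weights proportional to $t\beta_\mu^1$ and $(1-t)\beta_\mu^2$, using either row if both weights vanish. By convexity of the square, $\bar\beta$ is a supersolution of \eqref{beta} for the averaged rule. It therefore dominates the solution.

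The set $\mathcal K$ is disjoint from the open convex set $\{\varphi:\max\varphi<\Delta\}$. The Hahn--Banach and Riesz theorems give a probability measure $\varpi$ on $\Hi_k^T$ such that
\begin{equation}\label{sep}
\int\up|\beta|\,d\varpi\ge\Delta
\end{equation}
for every normalized initial vector and every rule for which $\beta$ is continuous on $\Hi_k^T$.

Convolve the measure $\up\,\varpi$, in the sojourn lengths, with a continuous probability density $j_\delta$ supported in $[0,\delta]^k$. Here $\delta\le1$ and $e^{\bar qk\delta}\le2$. Let $f$ be the resulting density plus a small positive constant. By \eqref{plow}, the second part of \eqref{dual} holds.

\emph{Step 2: construction of $g$.} Proceed from $n=k-1$ down to $n=0$. At each level, $\Gamma$ is continuous and has a positive lower bound $\epsilon_n$. On $[T+1,T_1]$ put $g=\epsilon_n(T_1-s)\one$, which satisfies \eqref{ric} because $Q_{aa}\one\le0$. On $[0,T+1]$, solve \eqref{ric} backward with equality. For $v=g^{-1}$, the equation is
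\[
-\partial_sv_\mu=(Q_{aa}v)_\mu-\Gamma_\mu v_\mu^2 .
\]
In reversed time, $\max v$ does not increase and each entry decays at most exponentially. So the solution exists, is positive, and depends continuously on $\omega$.

Let $O_n$ be the supremum of $\osc g$ at level $n$, so that $O_k=1$. Then $\osc\Gamma\le(\bar q/\uq)O_{n+1}$. At a largest entry of $v$ we have $(Q_{aa}v)_\mu\le0$, and at a smallest one $(Q_{aa}v)_\nu\ge-\bar qv_\nu$. So in reversed time, $\log\osc v$ grows at rate at most $\bar q$ whenever $\osc v\ge\osc\Gamma$. It starts at zero, and therefore
\[
O_n\le e^{\bar q(T+1)}(\bar q/\uq)O_{n+1}.
\]

\emph{Step 3: the value of $g$.} On sojourns of length at most $T+1$, use the rule that gives equality in \eqref{f1} and \eqref{f2} for this $g$. Use the Perron rule elsewhere. By Step 2, the rates satisfy $|R_{\nu\nu}|\le\bar r$ with $\bar r$ independent of $\delta$. For this rule,
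\[
\partial_s(\beta^Tg)=-\sum_b\beta(\omega sb)^Tg(\omega sb,0).
\]
Let $\beta_0$ be any normalized initial vector. Integrating level by level gives
\[
\beta_0^Tg(a,0)\ge\int_{\Hi_k^{T+1}}f|\beta|\,d\omega\ge\iint\up(\omega)\,|\beta(\omega+\sigma)|\,\varpi(d\omega)\,j_\delta(\sigma)\,d\sigma,
\]
where $\omega+\sigma$ has sojourn lengths $s_j+\sigma_j$.

For fixed $\sigma$, form the rule that evaluates $R$ and $S$ at these shifted sojourn lengths and ages, and let $\beta^\sigma$ be its vector. This rule skips an initial piece of length $\sigma_j$ of each sojourn. On a skipped piece, $\dot\beta_\nu\ge-2\bar r\beta_\nu$. Hence $\beta(\omega+\sigma)\ge e^{-2\bar rk\delta}\beta^\sigma(\omega)$. Applying \eqref{sep} to $\beta^\sigma$ gives $\beta_0^Tg(a,0)\ge e^{-2\bar rk\delta}\Delta$. For small $\delta$, this is the first part of \eqref{dual}.
\end{proof}

Next, take Euclidean spaces $\mathcal V_a$ and linear maps $L_a:\mathcal V_a\to\mathcal V_a$ and $\Lambda_{ab}:\mathcal V_a\to\mathcal V_b$ for $a\to b$. They define a plant with state $x=(x_a)\in\bigoplus_a\mathcal V_a$. In local mode $a$,
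\begin{equation}\label{plant}
\dot x_a=-L_a^Tx_a-\sum_b\Lambda_{ab}^Tx_b,\qquad \dot x_{b'}=u_{b'}\quad\text{for all }b'\ne a .
\end{equation}
The state does not jump. Define a costate $\rho(\omega,s)$ in the current space by $\dot\rho=L_a\rho$ and $\rho^+=\Lambda_{ab}\rho$.

\begin{lemma}\label{le5}
Consider \eqref{plant} with $y=x$, $z=[x;u]$ and $E=F=G=H=0$.

(i) Suppose that positive definite matrices $X_\mu$ on $\mathcal V_a$, $\mu\in a$, satisfy
\begin{equation}\label{gram}
-2\rho^TX_\mu L_a\rho+\sum_{\nu\in a}q_{\mu\nu}\|X_\mu\rho\|_{X_\nu^{-1}}^2<\frac1\theta\sum_b\|\Lambda_{ab}\rho\|_{Y_{\mu b}^{-1}}^2,
\qquad Y_{\mu b}=\sum_{\nu\in b}q_{\mu\nu}X_\nu^{-1},
\end{equation}
for all $a$, $\mu\in a$ and $\rho\ne0$. Then some static global controller has margin $(\theta,c)$ for every $c$.

(ii) Suppose that the costate started at $\rho_0\ne0$ in local mode $a$ satisfies
\begin{equation}\label{fin}
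\mathcal I:=\sum_{n\ge0}\int_{\Hi_n,\,a_0=a}\int_0^\infty\frac{\|\rho(\omega,s)\|^2e^{\bar qs}}{\up(\omega)}\,ds\,d\omega<\infty .
\end{equation}
If $\eta_0\in a$ and $x_a(0)=\rho_0$, then every local controller gives $\sup_t\E\|x(t)\|^2=\infty$.
\end{lemma}
\begin{proof}
(i) Let $\Theta_{\mu b}=(\theta Y_{\mu b})^{-1}\Lambda_{ab}X_\mu^{-1}$ if $a\to b$, and let $\Theta_{\mu b}=0$ for the other $b\ne a$. Let $e_\mu$ collect the vectors $x_b-\Theta_{\mu b}x_a$, $b\ne a$. Put $\|x\|_{P_\mu}^2=\|x_a\|_{X_\mu^{-1}}^2+\epsilon\|e_\mu\|^2$, and choose the static feedback that gives $\dot e_\mu=-n_0e_\mu$.

The first three terms of \eqref{brl} then equal a form independent of $n_0$, minus $2\epsilon n_0\|e_\mu\|^2$. Restrict this form to $e_\mu=0$, and write $x_a=X_\mu\rho$. It equals the left side of \eqref{gram} minus the right side, plus $O(\epsilon)\|\rho\|^2$. For small $\epsilon$, it is negative definite on this subspace. For large $n_0$, the three terms are then negative definite on the whole space. Multiplying all $P_\mu$ by a large number absorbs $\|z\|^2$.

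(ii) Suppose that $\E\|x(t)\|^2$ is bounded, and condition on the seed. The state is then a function $x(\omega,s)$ of the local history and the age, with $x(\omega sb,0)=x(\omega,s)$. Let $\varphi(\omega,s)$ be the inner product of $\rho(\omega,s)$ with the block of $x(\omega,s)$ that belongs to the current mode. By \eqref{plant}, whatever the control,
\[
\partial_s\varphi(\omega,s)=-\sum_b\varphi(\omega sb,0).
\]
Fix $t$. Let $I_n$ and $I_n'$ be the integrals of $\varphi(\omega,0)$ and of $\varphi(\omega,t-|\omega|)$ over the histories in $\Hi_n$ with $a_0=a$ and $|\omega|\le t$. Then $I_0=\|\rho_0\|^2$ and $I_n=I_n'+I_{n+1}$.

The density of having history $\omega$ and age $s$ at time $|\omega|+s$ is at least $\up(\omega)e^{-\bar qs}$. By the Cauchy--Schwarz inequality,
\[
\sum_{n\ge1}|I_n|\le\text{const}\cdot\Big(\mathcal I\int_0^t\E\|x\|^2\Big)^{1/2}<\infty .
\]
Hence $\|\rho_0\|^2=\sum_nI_n'$. A second application of the same inequality gives
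\[
\|\rho_0\|^4\le\mathcal N(t)\E\|x(t)\|^2,\qquad
\mathcal N(t)=\sum_n\int_{|\omega|\le t}\frac{\|\rho(\omega,t-|\omega|)\|^2e^{\bar q(t-|\omega|)}}{\up(\omega)}\,d\omega .
\]
This bound survives averaging over the seed. It contradicts $\int_0^\infty\mathcal N(t)\,dt=\mathcal I<\infty$.
\end{proof}

\begin{theorem}\label{th2}
Let Assumption~\ref{as} hold, and let $0<\theta<\kappa$. There is a finite-dimensional subsystem with $y=x$ and $E=F=G=H=0$ such that:
\begin{enumerate}
\item some static global controller has margin $(\theta,c)$ for every $c$;
\item for each initial global mode, there is an initial state from which every local controller gives $\sup_t\E\|x(t)\|^2=\infty$.
\end{enumerate}
Moreover, $\kappa^k\le K_k\le c_0\kappa^k$ for all $k$, where $c_0$ depends only on $(Q,\psi)$.
\end{theorem}

\begin{proof}
Let $c_2=336Me^{\bar q}\bar q/\uq$. Steps 1--3 construct a subsystem with properties 1) and 2) for any $\theta>0$ for which some $k,T,\Delta$ satisfy
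\begin{equation}\label{hyp}
\min_a\uK_{k,T}(a)\ge\Delta>c_2\theta^{k+1}.
\end{equation}
The costate of this subsystem records $k$ sojourn lengths as the positions of $k$ pulses. One more sojourn reduces this record to a scalar, and the cycle starts again. Step 4 verifies \eqref{hyp}.

\emph{Step 1: the plant.} Take $f,g,T_1$ from Lemma~\ref{le4}, and let $\iota=2^{1/k}$. Choose $\delta\in(0,1)$ with two properties. First, $g(\omega,\sigma)\ge g(\omega,0)/\iota$ for $\sigma\le\delta$ at all levels $n<k$. Second, on $\Hi_k^{T_1}$, the function $\up$ changes by at most a factor $2$ when each sojourn changes by at most $\delta$.

Call the span of finitely many functions $e^{j\sigma}$, with integers $j>\bar q$, an \emph{exponential space}. The union of these spaces is dense in $\mathcal L=L_2((-\infty,T_1],e^{-\bar q\sigma}d\sigma)$. This follows from the Weierstrass theorem in the variable $e^\sigma$.

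For $\phi\in\mathcal L$ and $\omega\in\Hi_k$, define $\rho_\omega(\omega')=\prod_j\phi(s_j'-s_j)$ if $\omega'$ has the same modes as $\omega$, and $\rho_\omega(\omega')=0$ otherwise. Write $\|\rho\|_f^2=\int_{\Hi_k^{T_1}}f\rho^2$. There is a function $\phi$ in an exponential space $\mathcal E$ such that
\begin{equation}\label{pulse}
\int_0^\delta\phi^2>1,\qquad\int_{\Hi_k,\,a_0=a}\frac{\|\rho_\omega\|_f^2}{\up(\omega)}\,d\omega\le7\quad\text{for all }a .
\end{equation}
Indeed, for $\phi=\delta^{-1/2}1_{[0,\delta]}$, the second integral is at most $6$ by \eqref{dual}. By \eqref{plow}, this integral is the square of a continuous seminorm of $\phi^{\otimes k}\in\mathcal L^{\otimes k}$. It therefore suffices to approximate a slightly larger multiple of that indicator.

Let $\mathcal U_b$ be the space of functions on the histories in $\Hi_k$ that end in $b$, whose restriction to each mode sequence lies in $\mathcal E^{\otimes k}$. It is finite-dimensional. Take an isometry of $(\mathcal U_b,\|\cdot\|_f)$ into $L_2[0,1]$, multiply it by $1.2$, and approximate it in $\mathcal L$. This gives an exponential space $\mathcal E'$ and linear maps $J_b:\mathcal U_b\to\mathcal E'$ such that, for $\rho\ne0$,
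\begin{equation}\label{emb}
\int_0^1(J_b\rho)^2d\sigma>\|\rho\|_f^2,\qquad\int_{-\infty}^1(J_b\rho)^2e^{-\bar q\sigma}d\sigma\le2\|\rho\|_f^2 .
\end{equation}

For $n<k$, let $\mathcal V_{n,a}$ consist of the functions $\rho(\omega,\sigma)$, where $\omega\in\Hi_n$ ends in $a$, that lie in $\mathcal E^{\otimes(n+1)}$ for each mode sequence. Put $\mathcal V_{k,a}=\mathcal E'$ and $\mathcal V_a=\bigoplus_{n=0}^k\mathcal V_{n,a}$, and fix bases of the summands. Let $L_a=-\partial_\sigma$, so that $e^{L_as}$ translates by $s$. The map $\Lambda_{ab}$ sends level $n$ to level $n+1$ modulo $k+1$:
\[
\begin{aligned}
n<k-1:&\quad(\Lambda_{ab}\rho)(\omega\sigma b,\sigma')=\sqrt{\theta\iota}\,\rho(\omega,\sigma)\,\phi(\sigma'),\\
n=k-1:&\quad\Lambda_{ab}\rho=\sqrt{\theta\iota}\,J_b\tilde\rho,\qquad\tilde\rho(\omega\sigma b)=\rho(\omega,\sigma),\\
n=k:&\quad\Lambda_{ab}\rho=\sqrt{12\theta\bar q/\Delta}\;\rho(1)\,\phi .
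\end{aligned}
\]
The functions $\Lambda_{ab}\rho$ in the first line and $\tilde\rho$ in the second vanish on histories whose next to last mode is not $a$.

\emph{Step 2: the global controller.} Let $X_\mu$ be block diagonal over the levels, with
\[
\|\rho\|_{X_\mu}^2=\int g_\mu\rho^2\,d\omega\,d\sigma\quad(n<k),\qquad
\|\rho\|_{X_\mu}^2=\int_0^1e^\sigma\rho^2d\sigma\quad(n=k).
\]
In the first integral, all variables range over $[0,T_1]$. These forms are positive definite because the functions are analytic. Both sides of \eqref{gram} split over the levels.

Let $n<k$. Since $g(\omega,T_1)=0$, integration by parts gives $-2\rho^TX_\mu L_a\rho\le-\int\rho^2\partial_\sigma g_\mu$. Next, replace each optimization over a finite-dimensional space by a pointwise one:
\begin{align*}
\|X_\mu\rho\|_{X_\nu^{-1}}^2&=\max_{\rho'}\int(2g_\mu\rho\rho'-g_\nu\rho'^2)\le\int\rho^2g_\mu^2/g_\nu,\\
\|\rho\|_{Y_{\mu b}^{-1}}^2&=\min_{\sum\rho_\nu=\rho}\ \sum_{\nu\in b:\,q_{\mu\nu}>0}\int\frac{g_\nu\rho_\nu^2}{q_{\mu\nu}}\ge\int\frac{\rho^2}{(Q_{ab}g^{-1})_\mu}.
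\end{align*}
The first line is an equality for $\nu=\mu$. The second holds on every level of $\mathcal V_b$ below $k$. By the first line and \eqref{ric}, the left side of \eqref{gram} is at most $\int\Gamma_\mu\rho^2$. For $\rho\ne0$, the right side is strictly larger than this integral. For $n<k-1$, this follows from the second line, the choice of $\delta$ and \eqref{pulse}. For $n=k-1$, it follows from \eqref{emb}, because the $X_\nu$ coincide on level $k$.

On level $k$, the left side of \eqref{gram} is at most $e\rho(1)^2-\|\rho\|_{X_\mu}^2$. By \eqref{dual}, $g(b,\sigma)\ge\frac14\Delta\one$ for $\sigma\le\delta$, so the right side is at least $3\rho(1)^2$. Thus \eqref{gram} holds, and Lemma~\ref{le5}(i) gives property 1).

\emph{Step 3: local controllers.} Start the costate at $\phi\in\mathcal V_{0,a}$. Let $\omega\in\Hi_k$ end in $b$. After the history $\omega sb'$, the costate is $m(\omega sb')\,\phi\in\mathcal V_{0,b'}$, where
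\[
m(\omega sb')^2=\frac{24\bar q\,\theta^{k+1}}{\Delta}\,\big[(J_b\rho_\omega)(1-s)\big]^2 .
\]
We have $\up(\omega sb')\ge\uq\,e^{-\bar qs}\up(\omega)$. So \eqref{emb}, \eqref{pulse} and \eqref{hyp} give, for every $a$,
\[
\int_{\Hi_{k+1},\,a_0=a}\frac{m^2}{\up}\le\frac{24\bar q\,\theta^{k+1}}{\Delta}\cdot\frac M{\uq}\cdot2e^{\bar q}\cdot7=\frac{c_2\theta^{k+1}}\Delta<1 .
\]
The terms of \eqref{fin} with $n\le k$ are finite by \eqref{plow}, since all eigenvalues of $L_a$ are less than $-\bar q$. As $\up$ is supermultiplicative, the successive groups of $k+1$ terms are bounded by a convergent geometric series. Lemma~\ref{le5}(ii) gives property 2).

\emph{Step 4: conclusion.} By Lemma~\ref{le3}, condition \eqref{hyp} can be met, with $k+M$ in place of $k$, whenever
\begin{equation}\label{crit}
c_1K_k\ge c_2\theta^{k+M+1}.
\end{equation}
If $\theta<\kappa$, this holds for large $k$ because $K_k\ge\kappa^k$. If $\theta>\kappa$, properties 1) and 2) together contradict Theorem~\ref{th1}, so \eqref{crit} fails for every $k$. Letting $\theta\downarrow\kappa$ gives $K_k\le(c_2/c_1)\kappa^{M+1}\kappa^k$.
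\end{proof}

\subsection{When the broadcast is unnecessary}
For positive weights on the edges $a\to b$, let $\cm$ denote their largest geometric mean along a directed cycle.

\begin{theorem}\label{th3}
Under Assumption~\ref{as}, let $\kappa_{ab}=(\pi_a^T\alpha^{ab})\big(\pi_a^T(\alpha^{ab})^{-1}\big)$. Then
\begin{equation}\label{bounds}
1\le\cm(\kappa_{ab})\le\kappa\le\cm(\osc\alpha^{ab}).
\end{equation}
Moreover, $\kappa=1$ if and only if the mode process is lumpable.
\end{theorem}
\begin{proof}
A walk splits into cycles and a path of bounded length, so \eqref{perron} gives the upper bound. For any rule, $\hat\beta/W\to\pi_a$ and $e^{R_a^*s}\alpha^{ab}\to(\pi_a^T\alpha^{ab})\one$ as $s\to\infty$. By \eqref{phih} and \eqref{wjump}, a sufficiently long sojourn followed by a switch to $b$ multiplies $Z$ by at least $\kappa_{ab}-\epsilon$. Following the best cycle with such sojourns gives the lower bound.

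By the Cauchy--Schwarz inequality, $\kappa_{ab}\ge1$, with equality exactly when $\alpha^{ab}$ has equal entries. Every edge lies on a cycle. Thus $\kappa=1$ if and only if every $\alpha^{ab}$ has equal entries.

In the lumpable case each $h_a$ is a multiple of $\one$, so this condition holds. Conversely, the condition gives $Q_{ab}h_b=\hat q_{ab}h_a$ for all $a,b$, where $(\hat q_{ab})$ is irreducible with nonnegative off-diagonal entries. Let $(v_a)$ be its Perron vector. Then $(v_ah_a)$ is a positive eigenvector of $Q$, and hence a multiple of $\one$. So each $h_a$ has equal entries, and so does each $Q_{ab}\one$.
\end{proof}

Call a plant $\dot x=A(\psi(\eta_t))x+B(\psi(\eta_t))u$ \emph{$\theta$-stabilizable} if, for some static global state feedback and positive definite $P_\mu$, the first three terms of \eqref{brl} form a negative definite expression. For $\theta=1$, this is the standard coupled Lyapunov test, which is equivalent to mean square stabilizability by global mode dependent gains \cite{CFT13}.

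\begin{corollary}\label{co}
Let Assumption~\ref{as} hold. Every $\theta$-stabilizable plant can be stabilized in mean square by a local controller that measures $x$ if and only if $\theta\ge\kappa$. In particular, the local mode suffices for all plants that global mode dependent gains can stabilize if and only if the mode process is lumpable.
\end{corollary}
\begin{proof}
If $\theta\ge\kappa$, the strict inequality persists for some $\theta'>\kappa$. Scaling the $P_\mu$ gives margin $(\theta',c)$ for every $c$, and Theorem~\ref{th1} applies. If $\theta<\kappa$, use Theorem~\ref{th2}. The last statement follows from Theorem~\ref{th3}.
\end{proof}

\section{Examples}
\emph{Example 1.} A subsystem has two local modes. The rest of the system is an autonomous irreducible chain with state $j$. In state $j$, the local mode flips at rate $v_j>0$, and a flip leaves $j$ unchanged. Both classes have the same Perron vector, so $\alpha^{ab}=v$ and \eqref{bounds} gives $\kappa\le\osc v$. Every rule must use $S=I$. Histories with zero sojourns then give $K_k\ge(\osc v)^k$. Hence
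\[
\kappa=\max_jv_j/\min_jv_j,
\]
however large or fast the rest of the system is. In particular, fast mixing of the other modes does not reduce the worst-case loss.

\emph{Example 2.} Three local modes lie on a circle, and a hidden sign $j=\pm1$ flips at a fixed positive rate. The local mode moves clockwise at rate $1+j\epsilon$ and anticlockwise at rate $1-j\epsilon$, where $0\le\epsilon<1$. The sign is redrawn uniformly at each switch. Here $h_a=\one$, $\pi_a$ is uniform, and $\kappa_{ab}=1/(1-\epsilon^2)$. Under the Perron rule, $\hat\beta$ stays proportional to $\pi_a$, and so do the rows of $\Phi(\omega)$ after the first switch. By \eqref{phih} and \eqref{wjump}, this rule attains the lower bound in \eqref{bounds}. Thus
\[
\kappa=1/(1-\epsilon^2).
\]
The loss is of second order in the coupling here, and of first order in Example 1.

\emph{Example 3.} The example of \cite{ZX13} has three subsystems and
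\[
Q=\begin{bmatrix}-0.35&0.2&0.1&0.05\\0.5&-2.4&0.7&1.2\\0.4&0.3&-1.45&0.75\\0.1&0.2&0.3&-0.6\end{bmatrix}.
\]
Assumption~\ref{as} holds. Evaluating \eqref{bounds} and rounding outward gives the following intervals.
\[
\begin{array}{c|c|c}
\text{subsystem}&\text{classes}&\text{interval containing }\kappa_i\\\hline
1&\{1,2\},\{3,4\}&[1.75,\ 16.4]\\
2&\{1,3\},\{2,4\}&[1.30,\ 9.42]\\
3&\{1,4\},\{2,3\}&[1.14,\ 3.40]
\end{array}
\]
For this mode process, each of the three positions therefore admits a plant that can be stabilized with the broadcast and cannot be stabilized without it.

\section{Conclusions}
Under Assumption~\ref{as}, the number $\kappa$ is exactly the switching margin that a global mode design needs for local stabilization to be possible for every plant. Above it, one conversion preserves robust $H_\infty$ performance up to a plant-independent factor. Below it, there are plants that no local controller stabilizes. The smallest $H_\infty$ factor, the corresponding margin for static local gains, and mode processes that violate Assumption~\ref{as} are not settled here.

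\end{document}
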